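# VARIANCE REDUCTION FOR NONSMOOTH WEAKLY CONCAVE LOSSES AND ITS APPLICATION TO STOCHASTIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of sample subgradients needed to find an $\epsilon$-stationary point of an expectation of weakly concave losses, that is, losses whose curvature is bounded above but not below. A sample may be evaluated at several points. For unconstrained problems in $R^n$ with bounded noise, a perturbed variance-reduced method needs $O(\sqrt n\,\epsilon^{-3}\log^2(1/\epsilon))$ evaluations, although neither the losses nor their expectation need be differentiable. Conversely, every randomized first-order method needs $\Omega(\epsilon^{-4})$ evaluations once $n\ge C\epsilon^{-2}\log(1/\epsilon)$. Thus, up to logarithms, $\epsilon^{-2}$ is the dimension at which the stochastic gradient method becomes optimal. For smoothed losses with curvature between $-\ell$ and $L$, where $\ell\ge L$, we determine the dimension-free complexity up to absolute constants, both for expectations and for finite sums. For the expected residual minimization (ERM) formulation of a stochastic linear complementarity problem (SLCP) with bounded matrices, this gives an $\epsilon$-stationary point of a smoothing with parameter of order $\epsilon$ in $O(\epsilon^{-7/2})$ evaluations.

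**Key words.** Variance reduction; weakly concave; nonsmooth; nonconvex; oracle complexity; smoothing projected gradient method; stochastic linear complementarity problem

**AMS subject classifications.** 90C15, 90C26, 90C33, 90C60

**1. Introduction.** Stochastic approximation goes back to Robbins and Monro [17]. For a smooth nonconvex expectation, the stochastic projected gradient method finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ sample gradients [11]. Variance reduction lowers this to $O(\epsilon^{-3})$ by evaluating the same sample at consecutive iterates [9, 15]. The gain rests on the Lipschitz continuity of the sample gradients, at least in mean square. If only their variance is bounded, the exponent 4 cannot be improved [2].

Many nonsmooth losses lie between these two cases. A minimum of smooth functions has a discontinuous gradient, but all its kinks point the same way. The ERM formulation [6] of the SLCP,

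$$\min_{x\in R^n_+}\ E\big[\|\min(x,M(\omega)x+q(\omega))\|^2\big],\tag{1.1}$$

is of this type. Zhang and Chen [20] showed that its directional derivative is concave in the direction at every feasible point. They solved sample average approximations of (1.1) by a smoothing projected gradient (SPG) method. In [20, Remark 4.1] they proposed combining that method with stochastic approximation in order to avoid large samples. This raises two questions. Is a one-sided curvature bound enough for variance reduction? How much does smoothing help?

In this paper, we answer these questions for the problem

$$\min\{f(x):=E[F(x,\omega)]\ :\ x\in X\},\tag{1.2}$$

where $X\subseteq R^n$ is closed and convex. For $0<L\le\ell\le\infty$, let $\mathcal C(L,\ell)$ be the class of functions $F:R^n\to R$ such that

$$\tfrac L2\|\cdot\|^2-F\ \text{ is convex},\qquad\text{and, if }\ell<\infty,\quad F+\tfrac\ell2\|\cdot\|^2\ \text{ is convex}.$$

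The members of $\mathcal C(L,\infty)$ are called weakly concave. They include the minima of functions with $L$-Lipschitz gradients. Smoothing such a minimum with parameter $\mu$ typically keeps $L$ bounded and gives $\ell$ of order $1/\mu$.

Let $\Delta$ bound the initial objective gap, and let $\sigma^2$ bound the variance of the sample subgradients. Let $N$ be the number of equally likely scenarios, with $N=\infty$ for a general distribution. Put

$$\Lambda=\frac{L\Delta}{\epsilon^2},\qquad B=\max\Big\{1,\min\Big\{N,\frac{\sigma^2}{\epsilon^2}\Big\}\Big\}.\tag{1.3}$$

The analysis of the mini-batch gradient method uses only the upper curvature, and it gives $O(B\Lambda)$ evaluations for weakly concave losses. We prove three results.

First, let $X=R^n$ and let the noise be bounded by $\sigma\ge\epsilon$. For losses in $\mathcal C(L,\infty)$,

$$O\Big(B+\sqrt n\,\frac\sigma\epsilon\,\Lambda\log^2\frac{2\sigma}\epsilon\Big)\tag{1.4}$$

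evaluations suffice (Theorem 2.4). No density is assumed for $\omega$, and the guarantee concerns a subgradient of $f$ at the returned point itself.

Second, for losses in $\mathcal C(L,\ell)$ and any closed convex $X$,

$$O\Big(B+\min\big\{B,\sqrt{B\ell/L}\,\big\}\Lambda\Big)\tag{1.5}$$

evaluations suffice (Theorem 2.5).

Third, no randomized first-order method improves on (1.5) by more than an absolute constant when $X=R^n$, $\Lambda\ge C$ and $n\ge C(B+\Lambda)\log(B+\Lambda)$ (Theorem 3.4). This holds for every $\ell\in[L,\infty]$, even with bounded noise and a smooth $f$. It follows that the exponent of $n$ in (1.4) cannot be lowered.

We now compare with earlier work. For general Lipschitz losses, bounds proportional to $\delta^{-1}\epsilon^{-3}$ are known for Goldstein stationarity, in which subgradients are averaged over a ball of radius $\delta$ [5, 7]. In (1.4) the radius is zero. Weakly convex losses, whose kinks point the other way, are studied in [8, 13], and smooth finite sums with $\ell\le L$ in [22].

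For $\ell>L$, the standard variance-reduced bound [9] is $O(B+\sqrt B(\ell/L)\Lambda)$. The product $L\ell$ appears in the bounds of Allen-Zhu [1], together with the lower curvature of $f$. If $\nabla f$ is $L$-Lipschitz, the sample gradients are $O(\sqrt{L\ell})$-Lipschitz in mean square, and the unconstrained case of (1.5) follows from [9, 11]. Theorem 2.5 removes this hypothesis, which generally fails for a smoothed problem with finitely many scenarios.

The closest lower bound is that of Peng, Tang and Jia [16], who settled finite sums with $\ell=L$. The instances in [2] do not have individual upper curvature of order $L$. Our construction uses the randomly oriented chains of [4, 19]. As in [16], each link of the chain can be passed only after a fixed fraction of the components has been examined. What is new is that the components have one-sided curvature, while the noise stays bounded and the dimension stays small.

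This paper is organized as follows. In Section 2, we present the method and prove (1.4) and (1.5). In Section 3, we prove the lower bound. In Section 4, we apply the method to (1.1).

Throughout the paper, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $P[\cdot]$ is the projection onto $X$, $\partial$ is the Clarke subdifferential, and $t_+=\max(t,0)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**2. Perturbed variance-reduced projected gradient method.** Let $g(x,\omega)\in\partial_xF(x,\omega)$ be a jointly measurable selection, and let $g(x)=E[g(x,\omega)]$. One *evaluation* returns $F(x,\omega)$ and $g(x,\omega)$ at a chosen $x$, for a new independent sample or for a sample drawn earlier. If $N<\infty$, any scenario may be chosen.

ASSUMPTION 2.1.

(i) $F(\cdot,\omega)\in\mathcal C(L,\ell)$ for every $\omega$, and $F(x,\cdot)$ and $g(x,\cdot)$ are integrable for every $x$.

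(ii) $x^0\in X$, $f\ge f_*$ on $X$, and $f(x^0)-f_*\le\Delta$.

(iii) $E\|g(x,\omega)-g(x)\|^2\le\sigma^2$ for $x\in X$. We allow $\sigma=\infty$ if $N<\infty$.

We say that the *noise is bounded* if

$$\|g(x,\omega)-g(x)\|\le\sigma\quad\text{for all }x\text{ and }\omega.\tag{2.1}$$

We always assume $\Lambda\ge1$.

The vector $p(x,\omega)=Lx-g(x,\omega)$ is a subgradient of the convex function $h_\omega=\frac L2\|\cdot\|^2-F(\cdot,\omega)$. Taking expectations shows that $g(x)\in\partial f(x)$. Define

$$D_\omega(y,x)=h_\omega(y)-h_\omega(x)-\langle p(x,\omega),y-x\rangle\ge0,\qquad D(y,x)=E[D_\omega(y,x)].$$

Then

$$f(y)=f(x)+\langle g(x),y-x\rangle+\tfrac L2\|y-x\|^2-D(y,x).\tag{2.2}$$

The usual analysis discards the last term. We use it to pay for the changes in the sample subgradients.

DEFINITION 2.1. *Let $\mathcal G(x)=2L\big(x-P[x-g(x)/(2L)]\big)$. A random point $\hat x\in X$ is $\epsilon$-stationary if $E\|\mathcal G(\hat x)\|^2\le\epsilon^2$.*

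If $\mathcal G(x)=0$, then $x$ is a Clarke stationary point of (1.2). If $X=R^n$, then $\mathcal G(x)=g(x)$.

**Algorithm 2.1 (Perturbed variance-reduced projected gradient algorithm)**

Let $K=\lceil16\Lambda\rceil$ and $B_0=\min\{N,1+\lfloor64\sigma^2/\epsilon^2\rfloor\}$. Choose $\nu\ge0$ and an integer $S\ge1$. For each $k$ not divisible by $S$, choose an index $k'\in\{0,\dots,k-1\}$ and a batch size $b_k$. For $k=0,\dots,K-1$:

1. If $S$ divides $k$, let $g^k$ be the average of $g(x^k,\omega)$ over $B_0$ new samples, or over all scenarios if $B_0=N$. Otherwise draw $b_k$ new samples and let
$$g^k=g^{k'}+\frac1{b_k}\sum_{i=1}^{b_k}\big(g(x^k,\omega^i)-g(x^{k'},\omega^i)\big).$$

2. Draw independently a standard Gaussian vector $Z^k$ and an exponential variable $\xi_k$ with mean one. Let
$$x^{k+1}=P\Big[x^k-\frac{g^k}{2L}+\nu\sqrt{\xi_k}\,Z^k\Big].$$

Return a point $\hat x$ chosen uniformly from $x^0,\dots,x^{K-1}$.

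Write $e^k=g^k-g(x^k)$ and $D_k=D(x^{k+1},x^k)$. Let $V(y,x)$ be the variance of $g(y,\omega)-g(x,\omega)$, that is, its mean squared distance from its mean. It is also the variance of $p(y,\omega)-p(x,\omega)$. Since the samples in step 1 are new,

$$E\|e^k\|^2=E\|e^{k'}\|^2+\frac1{b_k}E[V(x^k,x^{k'})]\quad\text{if }S\nmid k.\tag{2.3}$$

LEMMA 2.2. *For every $k$,*

$$\frac1{8L}E\|\mathcal G(x^k)\|^2+E[D_k]+E[f(x^{k+1})]\le E[f(x^k)]+\frac1LE\|e^k\|^2+4Ln\nu^2.\tag{2.4}$$

*Suppose moreover that these expectations are finite and that, for some $V_0\ge0$,*

$$\sum_{k<K}E\|e^k\|^2\le KV_0+L\sum_{k<K}E[D_k].\tag{2.5}$$

*Then $E\|\mathcal G(\hat x)\|^2\le\epsilon^2/2+8V_0+32L^2n\nu^2$.*

*Proof.* Put $d=x^{k+1}-x^k$ and $\tilde e=e^k-2L\nu\sqrt{\xi_k}Z^k$. The variational inequality for the projection gives $\langle g(x^k)+\tilde e,d\rangle\le-2L\|d\|^2$. By (2.2) and Young's inequality,

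$$f(x^{k+1})\le f(x^k)-L\|d\|^2+\frac1{2L}\|\tilde e\|^2-D_k.$$

Since $P$ is nonexpansive, $\|\mathcal G(x^k)\|\le2L\|d\|+\|\tilde e\|$. Hence

$$\frac1{8L}\|\mathcal G(x^k)\|^2\le L\|d\|^2+\frac1{4L}\|\tilde e\|^2.$$

Adding the two inequalities and using $E\|\tilde e\|^2=E\|e^k\|^2+4L^2n\nu^2$ gives (2.4). Now sum (2.4) over $k$ and insert (2.5). The terms $E[D_k]$ cancel, and $8L\Delta/K\le\epsilon^2/2$. □

For a smooth convex function, the Bregman distance controls the change of the gradient. For a nonsmooth one it does not, because a step may barely cross a kink. The next lemma shows that the perturbation in step 2 restores this control in expectation.

LEMMA 2.3. *Let $\zeta=\nu\sqrt\xi Z$, where $\nu>0$ and $\xi,Z$ are as in step 2. For all $x,y\in R^n$ and every fixed $\omega$,*

$$E_\zeta\|p(y+\zeta,\omega)-p(x,\omega)\|\le\frac7\nu\,E_\zeta[D_\omega(y+\zeta,x)].$$

*Proof.* We omit $\omega$ from $p$. The function $D_\omega(\cdot,x)$ is convex and nonnegative, and $p(u)-p(x)$ is a subgradient of it at $u$. Let $Z'$ be another independent standard Gaussian vector. Then

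$$D_\omega(u+\nu Z',x)\ge\nu\langle p(u)-p(x),Z'\rangle_+,$$

and so

$$E_{Z'}[D_\omega(u+\nu Z',x)]\ge\frac\nu{\sqrt{2\pi}}\|p(u)-p(x)\|.$$

Take $u=y+\zeta$. The vector $\zeta+\nu Z'$ has the law of $\nu\sqrt{\xi+1}\,Z$, and the density of $\xi+1$ is at most $e$ times the density of $\xi$. Therefore

$$E[D_\omega(y+\zeta+\nu Z',x)]\le e\,E[D_\omega(y+\zeta,x)].$$

The claim follows from $e\sqrt{2\pi}<7$. □

Lemma 2.3 bounds a first moment, and first moments add over consecutive steps. This suits an estimator that links iterates at all dyadic distances.

THEOREM 2.4. *Let $X=R^n$, and let Assumption 2.1 hold with $\ell=\infty$. Suppose that (2.1) holds with $\epsilon\le\sigma<\infty$. Set*

$$\nu=\frac\epsilon{10L\sqrt n},\qquad J=\lceil\log_2(2B_0)\rceil,\qquad S=2^J,\qquad b=\Big\lceil\frac{28\sigma J}{L\nu}\Big\rceil.$$

*If $S\nmid k$ and $2^j$ is the largest power of two dividing $k$, set $k'=k-2^j$ and $b_k=2^jb$. Then $\hat x$ is $\epsilon$-stationary, and the number of evaluations is bounded by (1.4).*

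*Proof.* By (2.1), the centered version of $p(y,\omega)-p(x,\omega)$ has norm at most $2\sigma$. Its first absolute moment is at most $2E_\omega\|p(y,\omega)-p(x,\omega)\|$. Hence

$$V(y,x)\le4\sigma E_\omega\|p(y,\omega)-p(x,\omega)\|.$$

Use the triangle inequality along $x^{k'},\dots,x^k$. Then apply Lemma 2.3 to each step $i$, conditionally on $x^i$ and $g^i$. This gives

$$E[V(x^k,x^{k'})]\le\frac{28\sigma}\nu\sum_{i=k'}^{k-1}E[D_i].\tag{2.6}$$

The errors $e^k$ are bounded by (2.1), so (2.4) shows that all expectations are finite.

Unroll (2.3) until a multiple of $S$ is reached. At such an index the mean squared error is at most $\epsilon^2/64$. Say that $k$ has level $j<J$ if $k'=k-2^j$. The variance term of such a $k$ occurs only in $E\|e^k\|^2,\dots,E\|e^{k+2^j-1}\|^2$, hence at most $2^j$ times. For a fixed level, the intervals $[k',k)$ are disjoint. By (2.6),

$$\sum_{k<K}E\|e^k\|^2\le\frac{K\epsilon^2}{64}+\sum_{j<J}\frac{2^j}{2^jb}\cdot\frac{28\sigma}\nu\sum_{i<K}E[D_i]\le\frac{K\epsilon^2}{64}+L\sum_{i<K}E[D_i].$$

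Lemma 2.2 now yields $E\|\mathcal G(\hat x)\|^2\le(0.5+0.125+0.32)\epsilon^2\le\epsilon^2$.

The multiples of $S$ cost at most $B_0+K$ evaluations. There are at most $K/2^j$ indices of level $j$, and each costs $2^{j+1}b$. The total is at most $B_0+K+2JbK$, which is bounded by (1.4). □

For smoothed losses no perturbation is needed, and constraints are allowed.

THEOREM 2.5. *Let Assumption 2.1 hold, where (iii) may be weakened to*

$$E\|g(x,\omega)-g(x)\|^2\le\sigma^2\Big(1+\frac{f(x)-f_*}\Delta\Big),\quad x\in X.\tag{2.7}$$

*Set $\nu=0$ and $S=\max\{1,\lfloor\sqrt{B_0L/\ell}\rfloor\}$. If $S\nmid k$, set $k'=k-1$ and $b_k=\lceil4S\ell/L\rceil$. Then $\hat x$ is $\epsilon$-stationary, and the number of evaluations is bounded by (1.5).*

*Proof.* If $S>1$, then $\ell<\infty$ and $h_\omega$ is convex with an $(L+\ell)$-Lipschitz gradient. By [14, Theorem 2.1.5],

$$\|p(y,\omega)-p(x,\omega)\|^2\le2(L+\ell)D_\omega(y,x).$$

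Thus $V\le4\ell D$. Let $k_0$ be the largest multiple of $S$ not exceeding $k$. By (2.3),

$$E\|e^k\|^2\le E\|e^{k_0}\|^2+\frac LS\sum_{i=k_0}^{k-1}E[D_i].\tag{2.8}$$

This is trivially true if $S=1$. By induction, (2.4), (2.7) and (2.8) show that all expectations are finite.

We claim that $E[f(x^k)]-f_*\le3\Delta$ for $k\le K$. Suppose that this holds for all indices below $k$. By (2.7), $E\|e^i\|^2\le\epsilon^2/16$ at every multiple $i<k$ of $S$. Summing (2.8) gives

$$\sum_{i<k}E\|e^i\|^2\le\frac{k\epsilon^2}{16}+L\sum_{i<k}E[D_i].\tag{2.9}$$

Summing (2.4) and using $K\le17\Lambda$, we get $E[f(x^k)]-f_*\le\Delta+K\epsilon^2/(16L)\le3\Delta$. This proves the claim. Hence (2.9) holds for $k=K$, and Lemma 2.2 with $V_0=\epsilon^2/16$ shows that $\hat x$ is $\epsilon$-stationary.

If $S=1$, the cost is $KB_0$, and $B_0\le2\sqrt{B_0\ell/L}$. If $S>1$, the cost is at most

$$B_0+K\big(B_0/S+2\lceil4S\ell/L\rceil\big)\le B_0+12K\sqrt{B_0\ell/L},$$

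and $\sqrt{B_0\ell/L}\le B_0$. Since $B_0\le65B$, both cases give (1.5). □

REMARK 2.1. The estimator in Theorem 2.5 is that of [9, 15]. Bounding a variance by a Bregman distance is standard in convex variance reduction [12]. Binary-tree gradient estimators were used in private optimization in [3]. Exponentially distributed step lengths were used in [21] to linearize a nonsmooth function in expectation.

**3. Lower complexity bound.** We first construct a family of problems with normalized constants. We then locate its stationary points and show that no method can reach them quickly.

**3.1. Construction.** Fix integers $T,m\ge1$ and a number $A\in[1,\sqrt m]$. There will be $T$ stages and $m$ types of losses. The parameter $A$ divides the curvature between its upper and lower bounds.

Let $\gamma$ be a smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On any Euclidean space define

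$$\chi(x)=1+\gamma(\|x\|)(\|x\|-1),\qquad\rho(x)=x/\chi(x).$$

Then $\chi\ge\max\{1,\|x\|/2\}$ and $\|\rho\|\le2$. On the unit ball, $\chi=1$ and $\rho$ is the identity. Let $C_*\ge1$ bound the first and second derivatives of $\gamma$, $\chi$ and $\rho$. It does not depend on the dimension. Put

$$R=24C_*,\qquad\eta=10^{-6}C_*^{-3},\qquad\tau=\eta/20,\qquad\epsilon_0=\eta/4.$$

Let $\psi(s)=\gamma(s/(2\tau))$ and $\beta=2+(1+12000C_*)\sup|\psi'|$. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,\tau]$, $\Psi'=1$ on $[2\tau,4\tau]$, and $\Psi$ constant on $[5\tau,\infty)$. Let $R'=C'\sqrt T$, where the absolute constant $C'\ge1$ is fixed in the proof of Lemma 3.2.

For $w=(w_0,\dots,w_T)$ define

$$H(w)=\max\Big\{\langle\pi,w\rangle-\tfrac12\|\pi\|^2\ :\ \pi\ge0,\ \sum_{t=0}^T\pi_t=1\Big\}.$$

The function $H$ is convex and $\nabla H$ is the projection onto the simplex. Hence $\|\nabla H\|\le1$ and $\nabla H$ is 1-Lipschitz. The projection has entries $(w_t-\lambda)_+\le1$ for some $\lambda$. Consequently,

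$$w_t\le w_j-1\ \text{ for some }j\quad\Longrightarrow\quad\partial H/\partial w_t=0.\tag{3.1}$$

Let $x=(y,z)\in R^{n_1}\times R^{n_2}$. Take orthonormal vectors $v_1,\dots,v_T\in R^{n_1}$. Take also vectors $u_{ti}\in R^{n_2}$, for $1\le t\le T$ and $1\le i\le m$, and let $U$ be the matrix with these columns. Define

$$s_t=\langle v_t,R'\rho(y/R')\rangle,\qquad r_{ti}=\sqrt m\,\langle u_{ti},z\rangle,\qquad\vartheta=\chi(z/R).$$

We use the conventions $\psi(s_0)=1$ and $\psi(s_{T+1})=0$. Put

$$a_t=\gamma\Big(\frac4m\sum_{i=1}^m\gamma(8r_{ti}/\vartheta)\Big),\qquad\delta=\big(\psi(s_{t-1})-\psi(s_t)\big)_{t=1}^T,$$

$$w=\big(3\vartheta,\ 1000\rho(\delta)\big),\qquad r_i=(0,r_{1i},\dots,r_{Ti}).$$

The common part and the private parts of the losses are

$$G_0=\sum_{t=1}^T\Big[\beta\Psi(s_t)+\eta\big(a_t+\psi(s_{t+1})\big)\tanh s_t\Big],\qquad G_i=A\big[H(w+r_i/A)-H(w)\big].$$

Finally, for $1\le i\le m$ and $\theta\in[0,2]$, let

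$$F_{i,\theta}(x)=\tfrac12\|x\|^2-G_0-\theta G_i,\qquad f=\frac1m\sum_{i=1}^mF_{i,1}.\tag{3.2}$$

At stage $t$, the large entry $w_t$ makes loss $i$ pull $z$ along $u_{ti}$. Only when many of these pulls have been followed does $a_t$ become positive and reveal $v_t$. The convexity of $H$ keeps the upper curvature small. Since $\nabla H$ lies in a simplex, the noise does not accumulate over the stages.

All stages share the space $R^{n_2}$, so the $u_{ti}$ need not be orthogonal. We require instead the restricted isometry property

$$\|U_I^TU_I-\mathrm{Id}\|\le0.1\quad\text{whenever}\quad|I|\le k_*:=\lceil4\cdot10^6+512R^2\rceil m,\tag{3.3}$$

where $U_I$ consists of the columns indexed by $I$.

LEMMA 3.1. *Suppose that (3.3) holds.*

*(i) Given $x$, let $I=\{(t,i):w_t\ge1\text{ or }|r_{ti}|\ge\vartheta/8\}$. Then $\|U_I\|\le2$. In a neighborhood of $x$, the functions $G_0,\dots,G_m$ do not change if the columns outside $I$ are replaced by zero.*

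*(ii) There is an absolute constant $C_0\ge3$ such that, for all $i$ and $\theta\in[0,2]$,*

$$F_{i,\theta}\in\mathcal C(C_0A,C_0m/A),\qquad f\in\mathcal C(C_0A,C_0A),$$

$$\|\nabla F_{i,\theta}-\nabla f\|\le C_0\sqrt m,\qquad f(0)-\inf f\le C_0T.$$

*Proof.* (i) Since $\|1000\rho(\delta)\|\le2000$, at most $4\cdot10^6$ indices $t\ge1$ have $w_t\ge1$. Suppose that $j\le k_*$ pairs satisfy $|r_{ti}|\ge\vartheta/8$. By (3.3),

$$\frac{j\vartheta^2}{64m}\le2\|z\|^2\le8R^2\vartheta^2.$$

As $k_*>512R^2m$, there are at most $512R^2m$ such pairs in total. Thus $|I|\le k_*$ and $\|U_I\|\le2$.

For $(t,i)\notin I$, the inequalities $w_t<1$ and $|r_{ti}|<\vartheta/8$ persist near $x$. They give $\gamma(8r_{ti}/\vartheta)=0$ and $w_t+|r_{ti}|/A\le w_0-1$. By (3.1), replacing $r_{ti}$ by zero changes nothing.

(ii) Convexity is a local property, and the other assertions follow from pointwise bounds. By (i), we may therefore assume $\|U\|\le2$. Then the linear maps $r_i$ satisfy

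$$\frac1m\sum_{i=1}^m\|r_i\|^2\le4\|z\|^2.\tag{3.4}$$

Regard $G_0$ first as a function of $s$ and of $\bar r=U^Tz/\vartheta=RU^T\rho(z/R)$. The argument of the outer $\gamma$ in $a_t$ is $\frac4m\sum_i\gamma(8\sqrt m\,\bar r_{ti})$. Its gradient has norm at most $32C_*$, and its Hessian is diagonal with norm at most $256C_*$. Since $\gamma'(8\sqrt m\,\bar r_{ti})=0$ unless $8\sqrt m\,\bar r_{ti}>1$,

$$|\partial a_t/\partial\bar r_{ti}|\le256C_*^2|\bar r_{ti}|.$$

Each variable occurs in at most two summands of $G_0$, so the Hessian of $G_0$ in $(s,\bar r)$ is bounded by $C$. Also $\|\nabla_sG_0\|\le C\sqrt T$ and $\|\nabla_{\bar r}G_0\|\le256C_*^2\eta\|\bar r\|\le C$. The second derivative of $s$ in $y$ is at most $C_*/R'\le C_*/\sqrt T$. By the chain rule,

$$\|\nabla^2G_0\|\le C,\qquad\|\nabla_zG_0\|\le1024C_*^3\eta\|z\|\le0.002\|z\|.\tag{3.5}$$

The map $x\mapsto w$ has first and second derivatives bounded by $C$. Let $W$ be $w$ or $w+r_i/A$. By the properties of $H$, the first-order Taylor remainder of $H\circ W$ for an increment $d$ lies between

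$$-C\|d\|^2\qquad\text{and}\qquad C\|d\|^2+\tfrac12\|W(x+d)-W(x)\|^2.$$

Hence the remainder of $G_i$ lies between $-CA\|d\|^2$ and $CA\|d\|^2+\|r_i(d)\|^2/A$. By (3.4), $\|r_i(d)\|^2$ is at most $4m\|d\|^2$ for each $i$, and at most $4\|d\|^2$ on average. Since $1\le A\le m/A$, the two curvature assertions follow.

Next, $\|\nabla G_i\|\le CA+2\sqrt m\le C\sqrt m$, which gives the bound on the noise. Finally, $|G_0|\le CT$ and $|G_i|\le\|r_i\|$. So $f(x)\ge\frac12\|z\|^2-2\|z\|-CT$, while $f(0)=0$. □

**3.2. Stationary points.** Every nearly stationary point of $f$ lies at the end of the chain.

LEMMA 3.2. *Suppose that (3.3) holds. If $\|\nabla f(x)\|\le\epsilon_0$, then $s_T>4\tau$.*

*Proof.* By Lemma 3.1(i), we replace the columns outside $I$ by zero. Then $\|U\|\le2$, and (3.4) and (3.5) hold. Put

$$\pi_i=(\pi_{0i},\dots,\pi_{Ti})=\nabla H(w+r_i/A),\qquad\bar\pi=\frac Am\sum_{i=1}^m\big(\pi_i-\nabla H(w)\big).$$

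By (3.4), $\|\bar\pi\|\le\frac1m\sum_i\|r_i\|\le2\|z\|$.

*Step 1: the point is bounded.* We have

$$\nabla_zf=z-\frac1{\sqrt m}\sum_{t\ge1,\,i}\pi_{ti}u_{ti}-3\bar\pi_0\nabla\vartheta-\nabla_zG_0.\tag{3.6}$$

The last three terms have norms at most $2$, $\|z\|/4$ and $0.002\|z\|$. Hence $\|z\|\le3<R$. It follows that $\vartheta=1$, $\nabla\vartheta=0$ and $\|\bar\pi\|\le6$.

The derivative of $G_0+\frac1m\sum_iG_i$ in $s$ is $\nabla_sG_0+(\partial w/\partial s)^T\bar\pi$, which has norm at most $C\sqrt T$. Therefore $\|y\|\le C_1\sqrt T$, with an absolute constant $C_1$ that does not depend on $C'$. We fix $C'=C_1+1$. Then $s_t=\langle v_t,y\rangle$ near $x$, and

$$\langle v_t,\nabla_yf\rangle=s_t-\beta\Psi'(s_t)-\eta\big(a_t+\psi(s_{t+1})\big)\tanh'(s_t)-\psi'(s_t)\alpha_t.\tag{3.7}$$

Here $\alpha_t$ collects the derivatives through $\psi(s_t)$, and $|\alpha_t|\le\eta+2000C_*\|\bar\pi\|\le1+12000C_*$.

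*Step 2: the pattern of $s$.* If $s_t\in[2\tau,4\tau]$, the choice of $\beta$ makes (3.7) at most $4\tau-2$. This is impossible. Thus every index is either *off*, meaning $s_t<2\tau$, or *on*, meaning $s_t>4\tau$.

Suppose that $t$ is off and $a_t+\psi(s_{t+1})\ge1$. Then (3.7) is at most $s_t-\eta\tanh'(s_t)$. This is at most $-1$ if $s_t\le-1$. Otherwise it is at most $2\tau-0.4\eta=-0.3\eta$. Both contradict $\|\nabla f\|\le\eta/4$. Therefore

$$t\text{ is off}\quad\Longrightarrow\quad a_t<1,\ \text{ and }t+1\text{ is off if }t<T.\tag{3.8}$$

*Step 3: no index is off.* Suppose otherwise, and let $t$ be the first such index. By (3.8), all later indices are off. Thus $w=3\mathbf e_0+1000\mathbf e_t$, where the $\mathbf e_j$ are coordinate vectors. In particular, all columns of $U_t=(u_{t1},\dots,u_{tm})$ belong to $I$.

If $\|r_i\|\le498$, then $\pi_i=\mathbf e_t$ by (3.1). By (3.4), the fraction of the other indices $i$ is at most $(6/498)^2$, and for those $\|\pi_i-\mathbf e_t\|\le\sqrt2$. Let $\mathbf 1$ be the vector of $m$ ones. From (3.6),

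$$\Big\|z-\frac{U_t\mathbf 1}{\sqrt m}\Big\|\le2\sqrt2\cdot\frac6{498}+0.006+\epsilon_0\le0.05.$$

Multiplying by $U_t^T$ and using (3.3), we obtain

$$\Big(\frac1m\sum_{i=1}^m(r_{ti}-1)^2\Big)^{1/2}=\Big\|U_t^Tz-\frac{\mathbf 1}{\sqrt m}\Big\|\le0.2.$$

Hence $r_{ti}\ge1/4$ for at least half of the indices $i$. This gives $a_t=1$, contrary to (3.8). □

**3.3. Complexity.** We now choose the vectors at random. Let $(v_t)$ be a uniformly distributed orthonormal frame. Independently, let the $u_{ti}$ be independent $N(0,\mathrm{Id}/n_2)$ vectors. Assume that

$$n_1\ge CT\log(2Tm),\qquad n_2\ge Cm\log(2Tm)\tag{3.9}$$

with a large absolute constant $C$. By [10, Theorem 9.2], such a Gaussian matrix satisfies (3.3) with probability at least $0.9$ once $n_2$ exceeds an absolute multiple of $k_*\log(2Tm)$. So (3.9) suffices for this.

LEMMA 3.3. *Suppose that a randomized method makes fewer than $Tm/4$ evaluations. Each returns the value and gradient of some $F_{i,\theta}$ at some $x$, where $i$, $\theta$ and $x$ are chosen adaptively. Under (3.9), its output satisfies $s_T<\tau$ with probability at least $0.9$.*

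*Proof.* Fix the random seed of the method. We define a simulated run in which vectors are disclosed gradually. The run starts in stage $1$ with nothing disclosed.

When index $i$ is queried in stage $t$, disclose $u_{ti}$. Answer with the function in which all vectors still undisclosed are replaced by zero. If at least $m/4$ of $u_{t1},\dots,u_{tm}$ are now disclosed, disclose the rest of them and $v_t$, and pass to stage $t+1$. Each stage takes at least $m/4$ evaluations, so $v_T$ is never disclosed.

Call a query point or the output *harmless* if

$$|s_j|<\tau\quad\text{and}\quad|r_{ji}|<\vartheta/8$$

for all $v_j$ and $u_{ji}$ that are undisclosed when the point is chosen. Near a harmless point chosen in stage $t$, we have $\Psi(s_j)=\psi(s_j)=0$ for $j\ge t$. We also have $a_j=0$ for $j\ge t$, because fewer than $m/4$ of its inner terms are nonzero. Hence $G_0$ and $w$ depend only on disclosed vectors, and $w_j=0$ for $j>t$. By (3.1), the only further vector on which $G_i$ depends is $u_{ti}$. So the simulated answer at a harmless point is the true answer.

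In the simulated run, each point and each decision to disclose is a function of the vectors disclosed earlier. Conditionally on those vectors, an undisclosed $u_{ji}$ is still Gaussian. An undisclosed $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n_1-T$. Since $\|R'\rho(y/R')\|\le2R'$ and $\|z\|\le2R\vartheta$, the standard spherical and Gaussian tail bounds give

$$\Pr\{|s_j|\ge\tau\}\le2e^{-(n_1-T)\tau^2/(8R'^2)},\qquad\Pr\{|r_{ji}|\ge\vartheta/8\}\le2e^{-n_2/(512R^2m)}.$$

There are at most $Tm+1$ points and $2Tm$ vectors. By (3.9) and a union bound, all points are harmless with probability at least $0.9$. On this event the true run coincides with the simulated run, and its output has $s_T<\tau$. □

THEOREM 3.4. *There are absolute constants $c,C>0$ with the following property. Let $0<L\le\ell\le\infty$, $\Lambda\ge C$, $X=R^n$ and $n\ge C(B+\Lambda)\log(B+\Lambda)$. Consider any randomized method that makes at most*

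$$c\Big(B+\min\big\{B,\sqrt{B\ell/L}\,\big\}\Lambda\Big)\tag{3.10}$$

*evaluations. Then there is a problem satisfying Assumption 2.1 and (2.1) on which its output is not $\epsilon$-stationary. The losses in this problem are continuously differentiable, and $\nabla f$ is $L$-Lipschitz.*

*Proof.* Take $x^0=0$, and put

$$\lambda=\frac{2\epsilon}{\epsilon_0},\qquad m=\max\Big\{1,\min\Big\{N,\Big\lfloor\frac{\sigma^2}{C_0^2\lambda^2}\Big\rfloor\Big\}\Big\},\qquad\kappa=\min\Big\{\frac\ell L,m\Big\},$$

$$A=\sqrt{m/\kappa},\qquad\bar L=\frac L{C_0A},\qquad T=\Big\lfloor\frac{\bar L\Delta}{C_0\lambda^2}\Big\rfloor.$$

Then $T\le\Lambda$, and $m$ lies between an absolute multiple of $B$ and $B$. The number $m(T+1)$ is at least an absolute multiple of $m+\sqrt{m\kappa}\,\Lambda$. For small $c$, the quantity (3.10) is therefore less than $m(T+1)/8$.

If $N=\infty$, let the loss be $F_{i,1}$ with $i$ uniform on $\{1,\dots,m\}$. If $N<\infty$, assign $\lfloor N/m\rfloor$ scenarios to each $F_{i,\theta}$, where $\theta=N/(m\lfloor N/m\rfloor)\in[1,2]$. Assign $F_{1,0}$ to the remaining scenarios. In both cases the expectation is $f$.

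Suppose that $T\ge1$. Replace every loss $F$ by

$$x\mapsto\frac{\lambda^2}{\bar L}F\Big(\frac{\bar Lx}\lambda\Big).\tag{3.11}$$

When (3.3) holds, Lemma 3.1 shows that the new losses lie in $\mathcal C(L,\kappa L)\subseteq\mathcal C(L,\ell)$. Their expectation lies in $\mathcal C(L,L)$ and has initial gap at most $\Delta$. The noise is zero if $m=1$, and at most $C_0\lambda\sqrt m\le\sigma$ otherwise.

The assumption on $n$ allows a splitting $n=n_1+n_2$ that satisfies (3.9). The method makes fewer than $Tm/4$ evaluations. By Lemma 3.3, with probability at least $0.8$ both (3.3) holds and the rescaled output has $s_T<\tau$. Hence there are fixed vectors satisfying (3.3) for which $s_T<\tau$ with probability at least $0.8$. By Lemma 3.2, on this event the gradient at the output has norm greater than $\lambda\epsilon_0=2\epsilon$. So the output is not $\epsilon$-stationary.

Suppose that $T=0$. In (3.2) take instead $G_0=0$ and $G_i=\sqrt m\,\varsigma_ix_i$, with independent uniform signs $\varsigma_i$. Apply (3.11) with $L$ in place of $\bar L$. The losses have Hessian $L\,\mathrm{Id}$, and the noise is at most $\sigma$ as before. The gap is $\lambda^2/(2L)$, which is at most $\Delta$ since $\Lambda\ge C$. For $i\le m$, the $i$th entry of the gradient of the expectation is $Lx_i-\lambda\varsigma_i/\sqrt m$. At least $m/2$ signs are never observed. So the expected squared gradient norm at the output is at least $\lambda^2/2>\epsilon^2$, and the same holds for some fixed signs. □

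COROLLARY 3.5. *Fix $L,\Delta,\sigma\in(0,\infty)$. Consider unconstrained problems with $N=\ell=\infty$ that satisfy Assumption 2.1 and (2.1). As $\epsilon\to0$, the least worst-case number of evaluations needed for an $\epsilon$-stationary point is*

$$\Theta(\epsilon^{-4})\ \text{ if }\ n\ge C\epsilon^{-2}\log(1/\epsilon),\qquad o(\epsilon^{-4})\ \text{ if }\ n=o\big(\epsilon^{-2}\log^{-4}(1/\epsilon)\big),$$

*where the constants depend on $L$, $\Delta$ and $\sigma$. In (1.4), the factor $\sqrt n$ cannot be replaced by $n^a$ for any $a<1/2$.*

*Proof.* Both $B$ and $\Lambda$ are of order $\epsilon^{-2}$. The first case follows from Theorems 2.5 and 3.4, and the second from Theorem 2.4. For the last assertion take $n=\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$. □

REMARK 3.1. For finite sums with no bound on the noise, we have $B=N$. Under the conditions of Theorem 3.4 the complexity is

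$$\Theta\big(N+\min\{NL,\sqrt{NL\ell}\}\,\Delta\epsilon^{-2}\big).$$

So the full gradient method is optimal as soon as $\ell\ge NL$. In this model, a smoothing makes variance reduction useful exactly when it brings $\ell/L$ well below $N$.

**4. ERM formulation for SLCP.** In this section, $f$ is the objective function of (1.1) and $X=R^n_+$. We assume that

$$2(1+\|M(\omega)\|^2)\le L\ \text{ for all }\omega,\qquad E\|q(\omega)\|^2<\infty.\tag{4.1}$$

For $a\ge0$ we have $\min(a,b)^2=a^2+b^2-\max(a,b,0)^2$, and $\max(a,b,0)^2$ is convex on $R^2$. We smooth this convex function by its Moreau envelope

$$\phi_\mu(a,b)=\max_{u,v\ge0}\Big\{ua+vb-\tfrac14(u+v)^2-\tfrac\mu2(u^2+v^2)\Big\},\qquad\mu\ge0.$$

Thus $\phi_0(a,b)=\max(a,b,0)^2$. The function $\phi_\mu$ is symmetric. For $\mu>0$ and $a\ge b$,

$$\phi_\mu(a,b)=\begin{cases}\dfrac{a_+^2}{1+2\mu}&\text{if }(1+2\mu)b\le a_+,\\[2mm]\dfrac{(a+b)^2}{4(1+\mu)}+\dfrac{(a-b)^2}{4\mu}&\text{otherwise.}\end{cases}$$

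Define $\tilde f(x,\mu)=E[\tilde F(x,\omega,\mu)]$, where

$$\tilde F(x,\omega,\mu)=\|x\|^2+\|M(\omega)x+q(\omega)\|^2-\sum_{i=1}^n\phi_\mu\big(x_i,(M(\omega)x+q(\omega))_i\big).$$

We use this function instead of the Chen–Mangasarian smoothing of [20] because its curvature bounds hold on all of $R^n$.

PROPOSITION 4.1. *Suppose that (4.1) holds.*

*(i) For $0<\mu\le1/2$, the function $\tilde F(\cdot,\omega,\mu)$ belongs to $\mathcal C(L,L/(2\mu))$. Moreover $\tilde F\ge0$ and $\|\nabla_x\tilde F\|^2\le2L\tilde F$.*

*(ii) If $x^k\to\bar x\in R^n_+$ and $\mu_k\downarrow0$, then $\{\nabla_x\tilde f(x^k,\mu_k)\}$ is bounded and its accumulation points belong to $\partial f(\bar x)$.*

*Proof.* (i) The function $\phi_\mu$ is convex with a $(1/\mu)$-Lipschitz gradient, and the map $x\mapsto(x,M(\omega)x)$ has squared norm at most $L/2$. This gives the curvature bounds. Since $\phi_\mu\le\phi_0\le a^2+b^2$, we have $\tilde F\ge0$. Evaluating the upper quadratic bound at $x-\nabla_x\tilde F/L$ gives the last inequality.

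(ii) Write $\tilde f(\cdot,\mu)=Q-\Phi_\mu$, where $Q$ is quadratic and $\Phi_\mu$ is convex. By monotone convergence, $\Phi_\mu\to\Phi_0$ pointwise. By [18, Theorem 24.5], the distance from $\nabla\Phi_{\mu_k}(x^k)$ to the compact set $\partial\Phi_0(\bar x)$ tends to zero. Hence the gradients are bounded and accumulate in $\partial\tilde f(\cdot,0)(\bar x)$. Finally,

$$\tilde f(x,0)-f(x)=E\sum_{i=1}^n\Big(\min\big\{\max\{x_i,(M(\omega)x+q(\omega))_i\},0\big\}\Big)^2.$$

Since $\bar x\ge0$, each quantity being squared has absolute value at most $r$ on the ball of radius $r$ about $\bar x$. The difference therefore has Lipschitz constant $O(r)$ on this ball. So the two Clarke subdifferentials agree at $\bar x$. □

COROLLARY 4.2. *Suppose that (4.1) holds. Let $x^0\in R^n_+$, $\Delta\ge\tilde f(x^0,1/2)$, $0<\mu\le1/2$ and $0<\epsilon^2\le L\Delta$. With the parameters of Theorem 2.5, Algorithm 2.1 finds an $\epsilon$-stationary point of $\tilde f(\cdot,\mu)$ on $R^n_+$ using*

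$$O\Big(\min\Big\{\frac{(L\Delta)^{3/2}}{\sqrt\mu\,\epsilon^3},\ N+\sqrt{\frac N\mu}\,\frac{L\Delta}{\epsilon^2}\Big\}\Big)$$

*evaluations. Suppose that it is run from $x^0$ for a sequence of such parameters with $\mu_k\downarrow0$ and $\sum_k\epsilon_k^2<\infty$. Then, almost surely, every accumulation point of the outputs is a Clarke stationary point of (1.1).*

*Proof.* The function $\tilde f$ is nonnegative and nondecreasing in $\mu$, so Assumption 2.1(ii) holds with $f_*=0$. By Proposition 4.1(i), (2.7) holds with $\sigma^2=2L\Delta$. The bound follows from Theorem 2.5 with $\ell/L=1/(2\mu)$ and $B\le\min\{N,2\Lambda\}$.

If $\sum_k\epsilon_k^2<\infty$, the residuals of the outputs tend to zero almost surely. By Proposition 4.1(ii), every accumulation point $\bar x$ satisfies $\bar x=P[\bar x-v/(2L)]$ for some $v\in\partial f(\bar x)$. This means that $\langle v,\bar x-z\rangle\le0$ for all $z\in R^n_+$. □

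REMARK 4.1. The SPG method [20] solves each smoothed problem to a tolerance proportional to $\mu$. With this coupling, Corollary 4.2 gives $O(\epsilon^{-7/2})$ evaluations per stage, and the bound depends on $n$ only through $L$ and $\Delta$. The usual bounds for the stochastic projected gradient method and for variance reduction both give $O(\epsilon^{-4})$.

REMARK 4.2. Theorem 2.4 applies without smoothing to an unconstrained robust variant of (1.1). Indeed, $\tilde F(x,\omega,0)$ is the squared distance from $(x,M(\omega)x+q(\omega))$ to the set $\{(a,b):a,b\in R^n_+,\ a^Tb=0\}$. Thus $(1+\tilde F(\cdot,\omega,0))^{1/2}$ is an infimum of smooth functions with Hessians bounded by $L/2$ and gradients bounded by $\sqrt{L/2}$. It is weakly concave and satisfies (2.1) with $\sigma=\sqrt{2L}$. The theorem also covers the truncated $k$-means loss $\min\{1,\min_j\|x_j-\omega\|^2\}$, with $L=2$ and $\sigma=4$, for any data distribution.

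**5. Final remark.** For unconstrained problems with bounded noise, an upper curvature bound is enough for variance reduction, because the changes of the sample subgradients are paid for by additional descent. The resulting factor $\sqrt n$ cannot be replaced by a smaller power of $n$. In high dimension, a speedup requires a lower curvature bound as well, and (1.5) gives its exact order.

Three questions remain open here. We do not know whether (1.4) is tight when $n$ is much smaller than $\epsilon^{-2}$. Theorem 2.4 does not cover constraints, since a projection can suppress the perturbation used in Lemma 2.3. Finally, Theorem 3.4 concerns the whole class $\mathcal C(L,\ell)$, and it does not exclude faster methods that use the particular structure of (1.1).
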